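# Removing the Leading Bias of Template Estimation by Penalizing the Entropy of the Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template is often estimated by minimizing the squared residuals jointly over the template and one transformation per observation. This method is inconsistent. We study what happens when a regularization of the transformations is optimized as well, which amounts to penalizing the Shannon entropy of the estimated transformations.

In the first part the data lie in $\mathbb R^N$ and the noise level $\sigma$ tends to zero. The action may be non linear and non isometric. We assume that the template has a regular orbit of positive dimension and codimension, that the deformed template has a bounded, compactly supported density on this orbit, and that the noise is white with a finite fourth moment. If the entropy has weight $2\lambda\sigma^2$, the bias of the global minimizers is $(1-\lambda)\sigma^2b+o(\sigma^2)$, where $b$ is an explicit average of the mean curvature of the orbit. The choice $\lambda=1$ therefore cancels the leading bias. The same holds for a criterion with no tuning parameter, which uses neither the law of the deformations nor the law or level of the noise, and it holds for samples of size polynomial in $1/\sigma$.

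In the second part the noise is white Gaussian, with an arbitrary fixed level. The same penalty becomes consistent in two limits: per block, for images made of many bounded blocks which are moved isometrically, and for any continuous action when large batches of observations are registered jointly.

## 1 Introduction

### 1.1 General Introduction

In computational anatomy, shape analysis and signal processing, the data are noisy deformed copies of an unknown template. The usual estimator registers every observation to a candidate template and minimizes the remaining variance. Each observation brings its own unknown transformation, so this is a problem with incidental parameters in the sense of Neyman and Scott [NS48], and the estimator is biased even for an infinite sample [BC11, DATP17a].

For isometric actions, the bias is linear in the noise level at large noise [DATP17b]. It is quadratic at small noise, where it is governed by the curvature of the orbit [MHP17]. A curvature bias of the same kind was found earlier in nonlinear errors-in-variables models [AF88]. Recent works study the bias produced by aligning pure noise [BHB24] and the computation of the minimizer [MNW26].

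In practice the action is seldom isometric, and a regularization of the transformations is added. Devilliers, Allassonnière, Trouvé and Pennec asked whether such a term can make the bias small [DATP17a]. In [DATP17b] they gave a negative answer for bounded regularizations, for linear actions with bounded orbits and at large noise. They left open the behaviour of non invariant actions at small noise, and the size of the bias.

The usual remedies abandon joint minimization. One integrates over the group against a prior [AAT07], simulates new data from the law of the noise [MHP17], or computes and subtracts the curvature term [AF88]. We show that the leading bias can be removed by the regularization alone.

### 1.2 Why Can a Coarser Registration Give a Better Template?

Let the rotations act on the plane. Take a template of norm $\rho$, a uniform rotation, and Gaussian noise of variance $\sigma^2$ per coordinate. If registration is restricted to $p$ equally spaced angles, the estimated template has norm
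$$
\mathbb E\|Y\|\,\frac{\sin(\pi/p)}{\pi/p}\simeq\rho+\frac1{2\rho}\Big(\sigma^2-\frac{d^2}{12}\Big),\qquad d=\frac{2\pi\rho}{p}.
$$
Fitting the noise inflates the template, and rounding the angle blurs it. The two effects cancel when $d^2=12\sigma^2$. This value of $d$ also minimizes the rounding error plus $2\sigma^2$ times the entropy of the chosen angle, namely $d^2/12+2\sigma^2\log p$.

We prove that this coincidence is general. The difficulty is that the optimal set of transformations is in general no longer a grid, and its geometry is unknown.

### 1.3 Settings and Notation

A group $G$ acts on $M=\mathbb R^N$, and $[m]$ is the orbit of $m$.

*The generative model* is
$$
Y=X+\sigma\epsilon,\qquad X=\Phi\cdot t_0,\tag{1}
$$
where $t_0$ is the template, $\Phi$ is a random element of $G$, and $\epsilon$ is independent of $\Phi$. The noise is white: $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^T=\mathrm{Id}$. Thus $\sigma$ is the standard deviation per pixel, and the noise level of [DATP17b] is $\sqrt N\sigma$. We assume $\mathbb E\|X\|^2<\infty$.

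*The pre-variance and the consistency bias* of a point $m$ are
$$
F_0(m)=\mathbb E\inf_{g\in G}\|g\cdot m-Y\|^2,\qquad CB(m)=\inf_{g\in G}\|g\cdot m-t_0\|.
$$

**Definition 1.1.** For $\tau>0$, the *entropic pre-variance* is
$$
F_\tau(m)=\inf_{Reg}\ \mathbb E\inf_{g\in G}\big(\|g\cdot m-Y\|^2+Reg(g)\big),
$$
where $Reg:G\to[0,+\infty]$ ranges over the functions such that $\sum_g e^{-Reg(g)/\tau}\le1$.

*A registration on $[m]$* is a random variable $\hat X$, jointly distributed with $Y$, which takes countably many values in $[m]$ and has finite Shannon entropy $H(\hat X)$. All logarithms are natural. The cost of a registration is
$$
\mathcal C_\tau(\hat X)=\mathbb E\|Y-\hat X\|^2+\tau H(\hat X).
$$

**Lemma 1.2.** For $\tau\ge0$, $F_\tau(m)$ is the infimum of $\mathcal C_\tau$ over the registrations on $[m]$. It is enough to consider registrations which are functions of $Y$.

*Proof.* For $\tau=0$, use nearest points in finite sets which increase to a dense subset of $[m]$.

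Let $\tau>0$. If $\hat X$ has masses $p_j$ at the points $g_j\cdot m$, put $Reg(g_j)=-\tau\log p_j$ and $Reg=+\infty$ elsewhere. This gives $F_\tau(m)\le\mathcal C_\tau(\hat X)$. Conversely, an admissible $Reg$ has finite sublevel sets, so the infimum over $g$ is attained at some $\hat g(Y)$. Gibbs' inequality gives $\tau H(\hat g\cdot m)\le\tau H(\hat g)\le\mathbb E\,Reg(\hat g)$. ∎

*A criterion without parameter* is
$$
L(m)=\inf_{\hat X\text{ on }[m]}\Big\{\frac N2\log\mathbb E\|Y-\hat X\|^2+H(\hat X)\Big\}.\tag{2}
$$
Up to an additive constant, $L(m)=\inf_{\tau>0}\{F_\tau(m)/\tau+\frac N2\log\tau\}$, so functions of $Y$ suffice here too. Both $F_\tau$ and $L$ are functions on the quotient space.

### 1.4 Questions and Contributions

*Questions:*

- How large is the bias at small noise when the action is not isometric?
- Can a regularization cancel it, without knowledge of the laws of $\Phi$ and $\epsilon$?
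- What can be said when the noise is not small?

*Contributions:* Theorem 2.1 answers the first two questions under the hypotheses of Section 2.1, and Theorem 2.6 extends it to finite samples. Section 3 gives a partial answer to the third question for Gaussian noise.

Several ideas come from other fields. The cost $\mathcal C_\tau$ is that of entropy-constrained quantization [CLG89]. Stating a parameter with a precision of $\sqrt{12}$ standard errors goes back to the minimum message length principle [WF87]. That principle has been proposed as a remedy for the Neyman–Scott problem [DW97]; it relies on a given prior, and it does not always succeed [Bra20]. Incidental parameters are discretized by $k$-means in [BLM22]. The error of an optimal *lattice* quantizer is white [ZF96], and we adapt the linear deformation argument which proves this.

To our knowledge, what is new is the cancellation of the bias by the optimal regularization itself, on curved orbits, with no prior and with non Gaussian noise.

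## 2 The Consistency Bias at Small Noise Level

### 2.1 Notation and Hypothesis

We make three assumptions. The laws of $X$ and $\epsilon$ do not depend on $\sigma$.

- **(H1)** There are an invariant open set $U\ni t_0$ and a smooth submersion $\theta:U\to\mathbb R^r$, with $1\le r\le N-1$ and $\theta(t_0)=0$, whose non empty fibres are the orbits contained in $U$. These orbits have dimension $k=N-r$.
- **(H2)** $X$ has a bounded density $f$ with respect to the $k$-dimensional volume of $[t_0]$, and $f$ vanishes outside a compact set $\mathcal K\subset[t_0]$.
- **(H3)** The noise is white and $\mathbb E\|\epsilon\|^4<\infty$.

Hypothesis (H1) says that $\theta$ is a chart of the quotient near $[t_0]$. It holds for every principal orbit of positive dimension and codimension of a smooth proper action. The chart is used only in the analysis; the estimators do not involve it.

For $x\in U$, let $T_x$ be the tangent space of the orbit, and let $P_x$ and $P_x^\perp$ be the orthogonal projections on $T_x$ and on its orthogonal complement. We put
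$$
W=(D\theta\,D\theta^T)^{-1},\qquad V=D\theta^TW.
$$
Then $D\theta\,V=\mathrm{Id}$, $V\,D\theta=P^\perp$ and $V^TV=W$. Let $\kappa(x)$ be the mean curvature vector of $[t_0]$, that is, the trace of its second fundamental form. We define
$$
b=-\tfrac12\,\big(\mathbb E\,W(X)\big)^{-1}\,\mathbb E\big(V(X)^T\kappa(X)\big)\in\mathbb R^r.
$$

### 2.2 Quantification and Cancellation of the Consistency Bias

**Theorem 2.1.** Assume (H1)–(H3), and let $\sigma\to0$.

1. Fix $\lambda\ge0$ and put $\tau=2\lambda\sigma^2$. If $F_\tau(m_\sigma)\le\inf_MF_\tau+o(\sigma^4)$, then $m_\sigma\in U$ for small $\sigma$, and
$$
\theta(m_\sigma)=(1-\lambda)\,\sigma^2b+o(\sigma^2),\qquad CB(m_\sigma)=|1-\lambda|\,\sigma^2\|V(t_0)b\|+o(\sigma^2).
$$
2. If $L(m_\sigma)\le\inf_ML+o(\sigma^2)$, then $CB(m_\sigma)=o(\sigma^2)$.

We use approximate minimizers because orbits need not be closed. Exact minimizers are covered when they exist.

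The proof has four steps.

- We compute the optimal cost of a registration, up to $o(\sigma^2)$.
- We compare it with a lower bound which holds when the residual is measured in any other metric. Differentiating in the metric shows that the residual of an optimal registration has covariance $\sigma^2(P^\perp+\lambda P)$.
- We move the orbit and obtain a first order condition.
- We expand one test function of $Y$ around $X$ and around $\hat X$. The second order terms agree when the residual has the same covariance as the noise, that is, when $\lambda=1$.

### 2.3 The Residual of an Optimal Registration

We work along an arbitrary sequence $\sigma\to0$. The letter $C$ denotes constants independent of $\sigma$. Let $\mathcal K_s$ be the closed $s$-neighbourhood of $\mathcal K$ in $M$. Fix $\delta>0$ with $\mathcal K_{3\delta}\subset U$, and a smooth function $\chi$ which equals $1$ on $\mathcal K_{2\delta}$ and is supported in $\mathcal K_{3\delta}$. Our test function is
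$$
\psi=\chi W\theta\in C_c^\infty(M,\mathbb R^r).
$$

In order to treat finite samples later, we let $Y$ be slightly more general in Sections 2.3 and 2.4. It is any random vector, defined jointly with $(X,\epsilon)$, such that:

- **(D1)** $\mathbb E\|Y-X-\sigma\epsilon\|^2=o(\sigma^2)$;
- **(D2)** $\mathbb E\big((1+\|Y\|^2)\mathbf 1_{Y\notin\mathcal K_{\delta/2}}\big)=o(\sigma^4)$;
- **(D3)** $\mathbb E\psi(Y)=\frac{\sigma^2}2\mathbb E\Delta\psi(X)+o(\sigma^2)$.

Model (1) satisfies these conditions. Indeed, $Y\notin\mathcal K_{\delta/2}$ implies $\sigma\|\epsilon\|>\delta/2$ and hence $1+\|Y\|^2\le C\sigma^4\|\epsilon\|^4$, which gives (D2). Condition (D3) is Taylor's formula, since $\psi(X)=0$.

By gluing, every registration can be defined on the same probability space as $(X,\epsilon,Y)$. We put
$$
R=\frac{X+\sigma\epsilon-\hat X}{\sigma},\qquad \bar H=H(\hat X)-k\log\frac1\sigma.
$$
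By (D1), $R-(Y-\hat X)/\sigma\to0$ in $L^2$. A sequence of registrations, on orbits $[m_\sigma]$, is called *tight* if $\mathbb E\|R\|^2=O(1)$.

**Proposition 2.2.** Let $\tau=2\lambda_\sigma\sigma^2$, where either $\lambda_\sigma\to\lambda\in(0,\infty)$ or $\lambda_\sigma=\lambda=0$. Suppose that $\mathcal C_\tau(\hat X)\le\inf_MF_\tau+o(\sigma^2)$. Then the sequence is tight, and:

(a) $\mathbb E(\mathbf 1_{E}\|R\|^2)\to0$ for all events $E=E_\sigma$ with $\mathbb P(E)\to0$;

(b) for every bounded continuous field $A$ of symmetric matrices on $[t_0]$,
$$
\mathbb E\langle R,A(X)R\rangle\longrightarrow\mathbb E\operatorname{tr}\big(A(X)(P_X^\perp+\lambda P_X)\big).
$$

#### 2.3.1 Preliminary Estimates

For a random vector $Z$ in $\mathbb R^k$, let
$$
\mathcal Q_\sigma(Z)=\inf_{\hat Z\text{ discrete}}\Big\{\frac{\mathbb E\|Z-\hat Z\|^2}{2\sigma^2}+H(\hat Z)\Big\}.
$$
This depends only on the law of $Z$. As in Lemma 1.2, one may take $\hat Z$ to be a function of $Z$. We use the following case of Zador's theorem, proved by Gray, Linder and Li [GLL02]. *There is a finite constant $c_k$ such that, whenever $Z$ has a bounded density with compact support,*
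$$
\mathcal Q_\sigma(Z)=k\log\frac1\sigma+h(Z)+c_k+o(1),\tag{3}
$$
*where $h$ is the differential entropy.* We never need the value of $c_k$.

We also need a cruder bound. Let $\hat Z$ be discrete with masses $p(z)$, in a space of any dimension. Jensen's inequality, applied to $\mathbb E\log\big(p(\hat Z)e^{-\|Z-\hat Z\|^2/s^2}\big)$, gives
$$
H(\hat Z)+\frac{\mathbb E\|Z-\hat Z\|^2}{s^2}\ \ge\ -\log\sup_z\mathbb E\,e^{-\|Z-z\|^2/s^2}.\tag{4}
$$
By (H2), every ball of radius $s$ has probability at most $Cs^k$ under the law of $X$. Hence, for every registration and every $s>0$,
$$
H(\hat X)\ge k\log\frac1s-\frac{\mathbb E\|X-\hat X\|^2}{s^2}-C.\tag{5}
$$
Conversely, rounding $X$ to a $\sigma$-net of $\mathcal K$ gives a registration on $[t_0]$ with
$$
\mathbb E\|Y-\hat X\|^2\le C\sigma^2,\qquad\bar H\le C.\tag{6}
$$

The first lemma describes the normal part of the residual.

**Lemma 2.3.** For a tight sequence, $[m_\sigma]\subset U$ for small $\sigma$, the vector $c=\theta(m_\sigma)$ is $O(\sigma)$, and
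$$
P_X^\perp R=P_X^\perp\epsilon-V(X)\frac c\sigma+o_{\mathbb P}(1).\tag{7}
$$
If $S$ is a continuous field of positive semidefinite matrices with $S=P^\perp SP^\perp$, and if $\mathbb P(E)\to0$, then
$$
\mathbb E\big(\mathbf 1_{E^c}\langle R,S(X)R\rangle\big)\ge\mathbb E\operatorname{tr}S(X)+\frac{\mathbb E\langle V(X)c,S(X)V(X)c\rangle}{\sigma^2}-o(1).\tag{8}
$$

*Proof.* With positive probability, $\|X-\hat X\|\le C\sigma$. So $[m_\sigma]$ meets the invariant set $U$, and $c=\theta(\hat X)-\theta(X)=O(\sigma)$.

On the event $\|X-\hat X\|\le\delta$, we have $c=D\theta(X)(\hat X-X)+O(\|\hat X-X\|^2)$. Multiplying by $V(X)/\sigma$ gives (7).

For (8), pass to a subsequence along which $c/\sigma$ converges. Apply (7) and Fatou's lemma for convergence in law, and use that $\epsilon$ is white and independent of $X$. ∎

#### 2.3.2 The Optimal Cost in an Arbitrary Metric

Let $B$ be a continuous field of positive definite $N\times N$ matrices on $[t_0]$. Let $B_T(x)$ be the restriction of the quadratic form $B(x)$ to $T_x$. Let $S(x)$ be the Schur complement, defined by
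$$
\langle v,S(x)v\rangle=\min_{w\in T_x}\langle v+w,B(x)(v+w)\rangle.
$$
Then $S=P^\perp SP^\perp$. The form $B-S$ is positive semidefinite of rank $k$, and it agrees with $B$ on $T_x$. With $h(X)=-\mathbb E\log f(X)$, we put
$$
\mathcal V(B)=c_k+h(X)+\tfrac12\,\mathbb E\big(\log\det B_T(X)+\operatorname{tr}S(X)\big).
$$

**Lemma 2.4.**

1. For every tight sequence, and all events with $\mathbb P(E)\to0$,
$$
\liminf\Big\{\tfrac12\mathbb E\big(\mathbf 1_{E^c}\langle R,B(X)R\rangle\big)+\bar H\Big\}\ge\mathcal V(B).
$$
2. Let $\lambda>0$ and $\gamma>0$. There is a tight sequence of registrations on $[t_0]$ such that
$$
\limsup\Big\{\frac{\mathbb E\|R\|^2}{2\lambda}+\bar H\Big\}\le\mathcal V(\mathrm{Id}/\lambda)+\gamma.
$$

*Proof.* **Flattening the orbit.** Fix $\eta\in(0,\frac12]$. By compactness, we can choose finitely many points $x_j\in\mathcal K$, matrices $\Lambda_j$ of size $k\times N$ with $\Lambda_j^T\Lambda_j=(B-S)(x_j)$, and compact neighbourhoods $D_j$ of $x_j$ in $[t_0]$ whose interiors cover $\mathcal K$, such that:

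- $\Lambda_j$ maps $D_j$ diffeomorphically onto a closed ball of $\mathbb R^k$;
- on $D_j$, the logarithm of the Jacobian of this map is within $\eta$ of $\frac12\log\det B_T$, and $\|\Lambda_j^T\Lambda_j-(B-S)\|\le\eta$;
- $\|P_{x_j}^\perp(x-x')\|\le\eta\|x-x'\|$ for all $x,x'\in D_j$.

Choose vectors $a_j$ so that the balls $O_j=\Lambda_jD_j+a_j$ are disjoint. Let $J$ be the first index $j$ such that $X\in D_j$, and put $Z=\Lambda_JX+a_J$. This vector has a bounded density with compact support. By (3) and a change of variables,
$$
\limsup\Big|\mathcal Q_\sigma(Z)-k\log\frac1\sigma-c_k-h(X)-\tfrac12\mathbb E\log\det B_T(X)\Big|\le\eta.\tag{9}
$$

**Lower bound.** The index $J$ is a function of $X$ which is locally constant almost everywhere, and $\hat X-X\to0$ in probability. Evaluating this function at a point of $\mathcal K$ nearest to $\hat X$ therefore recovers $J$ with probability tending to one. By Fano's inequality, $H(J\mid\hat X)\to0$.

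Let $\nu\in\mathbb Z^k$ be the coordinatewise integer part of $\mathbf 1_E\Lambda_JR$. By tightness and the Cauchy–Schwarz inequality, $\mathbb E\|\nu\|_1\to0$. For every $a>0$, Gibbs' inequality gives
$$
H(\nu)\le a\,\mathbb E\|\nu\|_1+\log\sum_{z\in\mathbb Z^k}e^{-a\|z\|_1}.
$$
Letting $\sigma\to0$ and then $a\to\infty$, we get $H(\nu)\to0$.

Now put $\hat Z=\Lambda_J(\hat X-\sigma\epsilon)+a_J+\sigma\nu$. Then $Z-\hat Z=\sigma(\Lambda_JR-\nu)$, so
$$
\|Z-\hat Z\|^2/\sigma^2\le\mathbf 1_{E^c}\|\Lambda_JR\|^2+k\mathbf 1_E.
$$
Conditionally on $\epsilon$, the law of $Z$ is unchanged, and $\hat Z$ is a function of $(\hat X,J,\nu)$. We apply the definition of $\mathcal Q_\sigma$ conditionally on $\epsilon$ and average. Since conditioning does not increase entropy,
$$
\mathcal Q_\sigma(Z)\le\tfrac12\mathbb E\big(\mathbf 1_{E^c}\|\Lambda_JR\|^2\big)+H(\hat X)+o(1).
$$
Moreover,
$$
\langle R,B(X)R\rangle\ge\|\Lambda_JR\|^2+\langle R,S(X)R\rangle-\eta\|R\|^2.
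$$
Combining these inequalities with (8) and (9), and letting $\eta\to0$, proves the first assertion.

**Upper bound.** Take $B=\mathrm{Id}/\lambda$. Then $S=P^\perp/\lambda$ and $\Lambda_j^T\Lambda_j=P_{x_j}/\lambda$. Let $Z'=Z+\sigma\Lambda_J\epsilon$, and let $Z''$ be the projection of $Z'$ on the ball $O_J$. Almost surely $Z$ is interior to $O_J$, and $\|Z'-Z''\|\le\sigma\|\Lambda_J\epsilon\|$. Hence
$$
\mathbb P(Z'\ne Z'')\to0,\qquad\mathbb E\|Z'-Z''\|^2=o(\sigma^2).
$$
Translations are continuous in $L^1$, so the total variation distance $p$ between the laws of $Z$ and $Z''$ tends to zero.

We claim that $\mathcal Q_\sigma(Z'')\le\mathcal Q_\sigma(Z)+o(1)$. We may assume $p>0$. Write the laws of $Z$ and $Z''$ as $(1-p)\mu+p\mu'$ and $(1-p)\mu+p\mu''$. Conditioning on the component in the first mixture, and quantizing the two components separately in the second, gives
$$
\begin{aligned}
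\mathcal Q_\sigma(Z)&\ge(1-p)\mathcal Q_\sigma(\mu)+p\,\mathcal Q_\sigma(\mu'),\\
\mathcal Q_\sigma(Z'')&\le(1-p)\mathcal Q_\sigma(\mu)+p\,\mathcal Q_\sigma(\mu'')+H(\mathrm{Bernoulli}(p)).
\end{aligned}
$$
The density of $\mu'$ is at most $C/p$, so (4) gives $\mathcal Q_\sigma(\mu')\ge k\log(1/\sigma)-\log(C/p)$. The measure $\mu''$ is carried by a fixed compact set, so $\mathcal Q_\sigma(\mu'')\le k\log(1/\sigma)+C$. The claim follows.

Choose a function $\hat Z$ of $Z''$ which attains $\mathcal Q_\sigma(Z'')$ up to $o(1)$. Then $\hat Z-Z''\to0$ in probability. The balls $O_j$ are compact and disjoint, so $H(J\mid\hat Z)\to0$. Let $\hat X$ be the point of $D_J$ such that $\Lambda_J\hat X+a_J$ is the projection of $\hat Z$ on $O_J$, and put
$$
\xi=\frac{Z''-\Lambda_J\hat X-a_J}{\sigma}.
$$
Projecting on $O_J$ does not increase the distance to $Z''$. Therefore
$$
\tfrac12\mathbb E\|\xi\|^2+H(\hat X)\le\mathcal Q_\sigma(Z)+o(1),\qquad\Lambda_JR-\xi=\frac{Z'-Z''}\sigma\to0\ \text{ in }L^2.\tag{10}
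$$

From here on, the constants do not depend on $\eta$. Since $X$ and $\hat X$ lie in $D_J$,
$$
\|X-\hat X\|\le2\|P_{x_J}(X-\hat X)\|\le2\sigma\big(\sqrt\lambda\,\|\Lambda_JR\|+\|\epsilon\|\big).
$$
Thus $\mathbb E\|X-\hat X\|^2\le C_1\sigma^2(1+\mathbb E\|\xi\|^2)$ for small $\sigma$. Apply (5) with $s^2=4C_1\sigma^2$, together with (9) and (10). This gives $\limsup\mathbb E\|\xi\|^2\le C$, so the sequence is tight.

Finally, we split
$$
\|R\|^2/\lambda=\|\Lambda_JR\|^2+\|P_{x_J}^\perp R\|^2/\lambda.
$$
The vector $P_{x_J}^\perp R$ differs from $P_{x_J}^\perp\epsilon$ by at most $\eta\|X-\hat X\|/\sigma$. Hence $\limsup\mathbb E\|P_{x_J}^\perp R\|^2\le r+C\eta$. As $\operatorname{tr}S=r/\lambda$, (9) and (10) give the bound $\mathcal V(\mathrm{Id}/\lambda)+C\eta$. It remains to take $\eta$ small. ∎

#### 2.3.3 Proof of Proposition 2.2

Suppose first that $\lambda>0$, and write $D=\mathbb E\|Y-\hat X\|^2$. Comparison with (6) gives
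$$
\frac D{2\lambda_\sigma\sigma^2}+\bar H\le C.
$$
We have $\mathbb E\|X-\hat X\|^2\le2D+C\sigma^2$, so (5) with $s^2=8\lambda_\sigma\sigma^2$ gives $\bar H\ge-D/(4\lambda_\sigma\sigma^2)-C$. Hence $D=O(\sigma^2)$, and the sequence is tight.

Comparison with the registrations of Lemma 2.4(2) now gives
$$
\limsup\Big\{\frac{\mathbb E\|R\|^2}{2\lambda}+\bar H\Big\}\le\mathcal V(\mathrm{Id}/\lambda).\tag{11}
$$
Together with Lemma 2.4(1) for $B=\mathrm{Id}/\lambda$, this proves (a).

For (b), apply Lemma 2.4(1) with $E=\emptyset$ and $B=\mathrm{Id}/\lambda+sA$, where $|s|$ is small. Subtracting (11), we obtain
$$
\liminf\ \frac s2\,\mathbb E\langle R,A(X)R\rangle\ge\mathcal V(\mathrm{Id}/\lambda+sA)-\mathcal V(\mathrm{Id}/\lambda).
$$
For this $B$ we have, uniformly on $\mathcal K$,
$$
\log\det B_T=-k\log\lambda+s\lambda\operatorname{tr}(AP)+O(s^2),\qquad\operatorname{tr}S=\frac r\lambda+s\operatorname{tr}(AP^\perp)+O(s^2).
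$$
Divide by $|s|$ and let $s$ tend to zero from each side. This proves (b).

Suppose now that $\lambda=0$. The ratio $\operatorname{dist}(X+\sigma\epsilon,[t_0])/\sigma$ tends to $\|P_X^\perp\epsilon\|$ and is at most $\|\epsilon\|$. With (D1), this gives $F_0(t_0)=(r+o(1))\sigma^2$, hence $\limsup\mathbb E\|R\|^2\le r$. Inequality (8) with $S=P^\perp$ then forces $c/\sigma\to0$ and $\mathbb E\|P_XR\|^2\to0$. By (7), $R-P_X^\perp\epsilon\to0$ in probability. The second moments converge too, so this convergence holds in $L^2$. Both (a) and (b) follow. ∎

### 2.4 Proof of Theorem 2.1

We start with the first order condition.

**Lemma 2.5.** In the setting of Proposition 2.2, suppose that $\mathcal C_\tau(\hat X)\le\inf_MF_\tau+o(\sigma^4)$. Then
$$
\mathbb E\big(\chi(\hat X)V(\hat X)^T(Y-\hat X)\big)=o(\sigma^2).
$$

*Proof.* For small $u\in\mathbb R^r$, let $\varphi_u$ be the time one flow of the vector field $x\mapsto V(x)u$. Uniformly on $\mathcal K_{2\delta}$,
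$$
\theta(\varphi_u(x))=\theta(x)+u,\qquad\varphi_u(x)=x+V(x)u+O(\|u\|^2).
$$

Let $c=\theta(m_\sigma)$ and $\|u\|\le\sigma^2$. We build a registration $\hat X'$ on the orbit $\theta^{-1}(c+u)$. Fix a finite $\delta/4$-net $\mathcal N$ of $\mathcal K$. For small $\sigma$, every point of $\mathcal K$ is within $\delta/2$ of $\varphi_{c+u}(\mathcal N)$. Let $E=\{\hat X\notin\mathcal K_{2\delta}\}$. Outside $E$, put $\hat X'=\varphi_u(\hat X)$. On $E$, let $\hat X'$ be a point of $\varphi_{c+u}(\mathcal N)$ nearest to $Y$. Since $E$ is determined by $\hat X$,
$$
H(\hat X')\le H(\hat X)+\mathbb P(E)\log|\mathcal N|.
$$

On $E\cap\{Y\in\mathcal K_{\delta/2}\}$ we have $\|Y-\hat X\|\ge3\delta/2$ and $\|Y-\hat X'\|\le\delta$. Everywhere, $\|Y-\hat X'\|^2\le C(1+\|Y\|^2)$. Put $a=\mathbb E(\mathbf 1_E\|Y-\hat X\|^2)$. By (D2),
$$
\mathbb P(E)\le a/\delta^2+o(\sigma^4),\qquad\mathbb E(\mathbf 1_E\|Y-\hat X'\|^2)\le a/2+o(\sigma^4).
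$$

Let $v=\mathbb E(\mathbf 1_{E^c}V(\hat X)^T(Y-\hat X))$. The inequality $\mathcal C_\tau(\hat X)\le\mathcal C_\tau(\hat X')+o(\sigma^4)$ now gives, uniformly in $u$,
$$
2\langle v,u\rangle+\big(\tfrac12-C\sigma^2\big)a\le C\|u\|^2+o(\sigma^4).
$$
Taking $u=0$ shows that $a$ and $\mathbb P(E)$ are $o(\sigma^4)$. Taking $u$ of length $\eta\sigma^2$ in the direction of $v$, and then letting $\eta\to0$, shows that $v=o(\sigma^2)$. The expectation in the statement differs from $v$ by at most $C\sqrt{a\,\mathbb P(E)}$. ∎

*Proof of Theorem 2.1(1).* We prove the result for any sequence $\lambda_\sigma$ as in Proposition 2.2. Choose a registration $\hat X$ on $[m_\sigma]$ whose cost is within $o(\sigma^4)$ of $\inf_MF_\tau$. By Proposition 2.2 and Lemma 2.3, $m_\sigma\in U$ and $c=\theta(m_\sigma)\to0$.

Consider $\psi_c=\chi W(\theta-c)$. It vanishes on $[m_\sigma]$, where its differential is $\chi V^T$. Its second derivatives converge uniformly to those of $\psi$. With $R'=(Y-\hat X)/\sigma$, Taylor's formula at $\hat X$ reads
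$$
\psi_c(Y)=\chi(\hat X)V(\hat X)^T(Y-\hat X)+\frac{\sigma^2}2D^2\psi(X)(R',R')+\sigma^2\|R'\|^2\zeta,
$$
where $\zeta$ is uniformly bounded and tends to zero in probability.

We take expectations, recalling that $R'-R\to0$ in $L^2$. Lemma 2.5 controls the first term, Proposition 2.2(b) the second, and Proposition 2.2(a) the third. Coordinate by coordinate, we get
$$
\mathbb E\psi_c(Y)=\frac{\sigma^2}2\,\mathbb E\operatorname{tr}\big(D^2\psi(X)(P_X^\perp+\lambda P_X)\big)+o(\sigma^2).
$$
On the other hand, $\psi_c=\psi-\chi Wc$, so (D1) and (D3) give
$$
\mathbb E\psi_c(Y)=\frac{\sigma^2}2\,\mathbb E\Delta\psi(X)-\big(\mathbb EW(X)+o(1)\big)c+o(\sigma^2).
$$
Comparing the two expressions yields
$$
\big(\mathbb EW(X)+o(1)\big)c=(1-\lambda)\frac{\sigma^2}2\,\mathbb E\operatorname{tr}\big(D^2\psi(X)P_X\big)+o(\sigma^2).
$$

Since $\psi$ vanishes on $[t_0]$, so does its Laplace–Beltrami image $\operatorname{tr}(D^2\psi\,P)+D\psi\,\kappa$. On $\mathcal K$ we have $D\psi=V^T$. Therefore $c=(1-\lambda)\sigma^2b+o(\sigma^2)$.

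It remains to check that $CB(m_\sigma)=\|V(t_0)c\|+O(\|c\|^2)$. The point $\varphi_c(t_0)\in[m_\sigma]$ gives the upper bound. For the lower bound, any $x\in[m_\sigma]$ with $\|x-t_0\|=O(\|c\|)$ satisfies $P_{t_0}^\perp(x-t_0)=V(t_0)c+O(\|c\|^2)$. ∎

*Proof of Theorem 2.1(2).* Proposition 2.2 with $\lambda=0$ shows that $\inf_MF_0=(r+o(1))\sigma^2$. In particular, $\inf_ML$ is finite for small $\sigma$. Choose a registration $\hat X$ on $[m_\sigma]$ which attains it up to $o(\sigma^2)$, and write $D=\mathbb E\|Y-\hat X\|^2$. Then $D\ge\sigma^2/2$ for small $\sigma$.

By (6), we have $\frac N2\log D+H(\hat X)\le r\log\sigma+C$. By (5) with $s^2=D$, we have $H(\hat X)\ge-\frac k2\log D-C$. Since $N-k=r\ge1$, it follows that $D\le C\sigma^2$. So $\lambda_\sigma=D/(N\sigma^2)$ stays in a compact subset of $(0,\infty)$.

Put $\tau=2\lambda_\sigma\sigma^2=2D/N$. Apply the inequality $\log D'\le\log D+D'/D-1$ to the mean squared residual $D'$ of any competitor. This shows that
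$$
\mathcal C_\tau(\hat X)\le\inf_MF_\tau+o(\sigma^4).
$$
Along a subsequence on which $\lambda_\sigma\to\lambda$, Proposition 2.2(b) with $A=\mathrm{Id}$ gives $N\lambda=r+k\lambda$. Hence $\lambda=1$. Thus $\lambda_\sigma\to1$, and the first part gives $CB(m_\sigma)=o(\sigma^2)$. ∎

### 2.5 Remarks about Theorem 2.1 and Its Proof

With $\lambda=0$, the theorem shows that the ordinary pre-variance is inconsistent at every sufficiently small noise level, as soon as $b\ne0$. This condition is easy to examine.

- For a linear isometric action, $W$ and $V^T\kappa$ are constant on the orbit, so $V(t_0)b=-\kappa(t_0)/2$, as in [MHP17]. This vector is never zero, because the orbit lies on a sphere and hence $\langle\kappa(t_0),t_0\rangle=-k$.
- For a general action, suppose that the orbit is not a minimal submanifold. Then $f\mapsto\int V^T\kappa\,f$ is a non zero linear map, and $b$ vanishes only for the densities in its kernel.
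- Let $s\in\mathbb R$ act on the plane by $(x,y)\mapsto(e^sx,e^{-s}y)$, and take $t_0=(x_0,y_0)$ with positive coordinates. The orbit is unbounded, so the results of [DATP17b] do not apply. With $\theta=xy-x_0y_0$ on the positive quadrant, we find
$$
b=-x_0y_0\,\frac{\mathbb E\|X\|^{-4}}{\mathbb E\|X\|^{-2}}<0.
$$
Here ordinary registration shrinks the template.

There is no conflict with the negative result of [DATP17b], which concerns a bounded regularization at large noise. Our regularizations are infinite outside a countable set.

When $\lambda=1$, Proposition 2.2 says that the residual has asymptotically the covariance of the noise, all along the orbit. Exact registration removes the tangential part of the noise. The optimal discrete registration puts back a rounding error with the same covariance. Only second moments enter, which is why the law of the noise plays no role.

### 2.6 Template Estimation with a Finite Sample

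Let $Y_1,\dots,Y_n$ be independent observations from model (1). We define $F_{\tau,n}$ and $L_n$ by replacing the law of $Y$ with the empirical law. By Lemma 1.2, minimizing $L_n$ amounts to minimizing
$$
\frac N2\log\Big(\frac1n\sum_{i=1}^n\|g_i\cdot m-Y_i\|^2\Big)-\sum_gp(g)\log p(g)
$$
over $m$ and $g_1,\dots,g_n$, where $p(g)$ is the proportion of indices $i$ such that $g_i=g$.

**Theorem 2.6.** Assume (H1)–(H3), and let $\sigma\to0$ with $n\ge\sigma^{-\alpha}$ for some $\alpha>\max(k,4)$. Then Theorem 2.1 holds for measurable approximate minimizers of $F_{\tau,n}$ and $L_n$, with the same tolerances, and with $o_{\mathbb P}(\sigma^2)$ in place of $o(\sigma^2)$ in the conclusions.

*Proof.* Let $\mu$ be the law of $X+\sigma\epsilon$, let $\mu_n$ be the empirical law, and let $\mathcal W_2$ be the Wasserstein distance. We use the following bound [BL14]: if a law is carried by a compact set which can be covered by $O(s^{-\beta})$ balls of radius $s$, with $\beta>4$, then its expected $\mathcal W_2$ distance to its empirical law is $O(n^{-1/\beta})$.

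Fix $\beta$ with $\max(k,4)<\beta<\alpha$. Given $\eta>0$, choose a function $\epsilon'$ of $\epsilon$ with finitely many values, such that $\mathbb E\|\epsilon-\epsilon'\|^2\le\eta^2$. The bound applies to the pair $(X,\epsilon')$. Hence
$$
\mathbb E\,\mathcal W_2(\mu_n,\mu)\le2\sigma\eta+C_\eta n^{-1/\beta},
$$
and so $\mathcal W_2(\mu_n,\mu)=o_{\mathbb P}(\sigma)$. An optimal coupling then gives (D1), in probability, for a vector $Y$ of law $\mu_n$.

Condition (D2) holds in probability by Markov's inequality. For (D3), note that $\|\psi(X+\sigma\epsilon)\|\le C\sigma\|\epsilon\|$, so
$$
\int\psi\,d(\mu_n-\mu)=O_{\mathbb P}(\sigma/\sqrt n)=o_{\mathbb P}(\sigma^2).
$$

Every sequence $\sigma\to0$ therefore has a subsequence along which (D1)–(D3) hold almost surely. Along it, Sections 2.3 and 2.4 apply to almost every sample. This proves the convergence in probability. ∎

The max-max algorithm adapts to this criterion in the manner of [CLG89]. One keeps a finite list of transformations with weights $p(g)$, and repeats four steps:

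1. Assign to each $Y_i$ the element of the list which minimizes $\|g\cdot m-Y_i\|^2-\tau\log p(g)$.
2. Replace the weights by the observed proportions.
3. Update $m$ and the elements of the list by least squares.
4. Set $\tau$ to $2/N$ times the mean squared residual.

No cycle increases the criterion. The algorithm may however stop at a local minimum, which Theorem 2.6 does not cover.

## 3 The Case of an Arbitrary Noise Level

In this section $\epsilon$ is standard Gaussian, $\sigma>0$ is fixed, and $\tau=2\sigma^2$. We drop (H1) and (H2). We assume only that $[t_0]$ is a Borel set and that $\mathbb E\|X\|^2<\infty$.

It is known that compressing a long noisy signal at the level of its noise imitates sampling from the posterior [Don02, WO05]. We transfer this principle to template estimation by means of a one-shot result of Li and El Gamal.

### 3.1 A Bound without Restriction on the Action

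Let $I$ be the mutual information between $X$ and $Y$. It satisfies $I\le\mathbb E\|X\|^2/(2\sigma^2)$.

**Theorem 3.1.** Let $\hat X$ be a registration, on any orbit, such that $\mathcal C_\tau(\hat X)\le F_\tau(t_0)+\tau$. Put $R=(Y-\hat X)/\sigma$. Then
$$
\mathrm{KL}\big(\mathrm{law}(\hat X,R)\,\big\|\,\mathrm{law}(\hat X)\otimes\mathcal N(0,\mathrm{Id})\big)\le\log(1+I)+5.
$$
The same bound holds for $\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,\mathrm{law}(\hat X)*\mathcal N(0,\sigma^2\mathrm{Id})\big)$.

*Proof.* The strong functional representation lemma [LE18] provides a random variable $\omega$ independent of $Y$, and a function $X'$ of $(Y,\omega)$, such that $(X',Y)$ has the law of $(X,Y)$ and
$$
H(X'\mid\omega)\le I+\log(1+I)+4.
$$
It is stated there in bits, which implies this form. Almost every value of $\omega$ gives a registration on $[t_0]$. Averaging over $\omega$, we obtain
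$$
F_\tau(t_0)/\tau\le N/2+I+\log(1+I)+4.
$$

The first divergence in the statement equals
$$
\tfrac12\mathbb E\|R\|^2+\tfrac N2\log(2\pi\sigma^2)-h(Y\mid\hat X).
$$
Now $h(Y\mid\hat X)\ge h(Y)-H(\hat X)$ and $h(Y)=I+\frac N2\log(2\pi e\sigma^2)$. So the divergence is at most $\mathcal C_\tau(\hat X)/\tau-N/2-I$, which proves the first bound. The second follows by applying the map $(x,v)\mapsto x+\sigma v$ to both laws. ∎

### 3.2 Consistency in Two Limits

We first take a simple model of local deformations, in which every block of a large image has its own transformation. The transformations of different blocks may be dependent.

**Corollary 3.2.** Let $G_0$ be a compact subgroup of $O(d)$, and let $G=G_0^q$ act blockwise on $(\mathbb R^d)^q$. Suppose that every block of $t_0$ has norm at most $\rho$. If $F_\tau(m)\le F_\tau(t_0)+\sigma^2$, then
$$
CB(m)^2/q\to0\qquad\text{as }q\to\infty,
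$$
for fixed $G_0$, $\rho$ and $\sigma$, uniformly in $t_0$ and in the law of $\Phi$.

*Proof.* For $a\in\mathbb R^d$, let $\mu_a$ be the law of $ga$ plus an independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise, with $g$ uniform on $G_0$. Put $\mathcal D(a,a')=\mathrm{KL}(\mu_a\|\mu_{a'})$.

Choose a registration on $[m]$ to which Theorem 3.1 applies. Let an independent uniform element of $G$ act on the two laws in its second bound. They become the product measures $\bigotimes_i\mu_{t_{0,i}}$ and $\bigotimes_i\mu_{m_i}$. Hence
$$
\sum_{i=1}^q\mathcal D(t_{0,i},m_i)\le\log\Big(1+\frac{q\rho^2}{2\sigma^2}\Big)+5.
$$

The function $\mathcal D$ is lower semicontinuous. It vanishes only when $a'\in G_0a$, because Gaussian convolution is injective. Moreover, the density of $\mu_{a'}$ at $y$ is at most $C\exp(-(\|a'\|-\|y\|)^2/2\sigma^2)$, so $\mathcal D(a,a')\ge\|a'\|^2/(4\sigma^2)-C$ when $\|a\|\le\rho$. By compactness, for every $\eta>0$ there is $C_\eta$ such that
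$$
\operatorname{dist}(a,G_0a')^2\le\eta+C_\eta\mathcal D(a,a')\qquad\text{for all }\|a\|\le\rho\text{ and all }a'.
$$
Summing over the blocks gives $CB(m)^2/q\le\eta+C_\eta\,O(q^{-1}\log q)$. ∎

By contrast, the ordinary variance splits over the blocks. If the blocks of $t_0$ are equal and the problem for one block is inconsistent, then $CB^2/q$ stays bounded away from zero for the Fréchet mean.

For a general action, we can create a large group by registering $\ell$ independent observations together. Let $F_\tau^{(\ell)}(m)$ be the entropic pre-variance of $(Y_1,\dots,Y_\ell)$ at the point $(m,\dots,m)$, for the action of $G^\ell$ on $M^\ell$.

**Corollary 3.3.** Suppose that each element of $G$ acts continuously. If $F_\tau^{(\ell)}(m_\ell)\le F_\tau^{(\ell)}(t_0)+\sigma^2$, then $CB(m_\ell)\to0$ as $\ell\to\infty$.

*Proof.* Theorem 3.1 applies to some registration $(\hat X_1,\dots,\hat X_\ell)$ on $[m_\ell]^\ell$, with mutual information $\ell I$. The divergence from a product measure is at least the sum of the divergences of the marginals. We use this conditionally on the registration, and then use convexity. It follows that some index $i=i(\ell)$ satisfies
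$$
\mathrm{KL}\big(\mathrm{law}(Y)\,\big\|\,\mathrm{law}(\hat X_i)*\mathcal N(0,\sigma^2\mathrm{Id})\big)\le\frac{\log(1+\ell I)+5}{\ell}\longrightarrow0.
$$
By Pinsker's inequality and division of the characteristic functions, $\hat X_i$ converges in law to $X$.

Choose $g_0$ such that $g_0\cdot t_0$ is in the support of $X$. Then $[m_\ell]$ contains points which converge to $g_0\cdot t_0$. Applying the continuous map $g_0^{-1}$ concludes the proof. ∎

This corollary is a counterpart, for joint minimization, of the consistency of nonparametric maximum likelihood [KW56].

## 4 Conclusions and Discussion

At small noise, and under (H1)–(H3), the leading bias of template estimation comes from registering too precisely. Penalizing the entropy of the registration lowers this precision by the right amount. The resulting estimator is still a joint minimization with one transformation per observation. It needs no invariance of the metric, no prior, and no knowledge of the noise beyond its whiteness.

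The results have limits. We do not prove exact consistency for a fixed group and a fixed noise level when the observations are registered one at a time, and we give no rate for the remainder $o(\sigma^2)$. The theorems of Section 2 concern global minimizers in finite dimension. The sample size in Theorem 2.6 is exponential in the dimension of the orbit, which suits translations and rigid motions but not dense deformations. Likewise, Section 3 describes the population criterion and does not provide an efficient algorithm.

For groups of diffeomorphisms, a natural next step is to replace the entropy by the code length of a structured model, such as a Markov field of quantized displacements. Whether the cancellation survives this restriction is an open question.
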